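# A Short Proof of the Constraint Aggregation Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

Ermoliev, Kryazhimskii and Ruszczyński showed that a feasible convex program on a compact convex set can be solved by averaging the solutions of subproblems with one surrogate constraint, provided that the stepsizes lie in $[0,1]$, tend to zero and have a divergent sum. A short proof of this theorem is given under the original assumptions. Infeasibility and suboptimality are measured by one function, which at every step either contracts or falls below a fixed multiple of the stepsize. No lemma on numerical sequences and no subsequence construction is needed. The same device is then applied to the subgradient variant and, for continuously differentiable data, to the linearized variants. It also gives a sharp feasibility bound for the basic method with stepsizes $1/(k+1)$.

**Key words:** Convex optimization, constraint aggregation, surrogate constraints, approachability, rate of convergence.

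## 1 Introduction

This note is concerned with the convex program

$$\min f(x) \tag{1.1}$$

$$h_j(x)\le 0,\quad j=1,\dots,m, \tag{1.2}$$

$$x\in X. \tag{1.3}$$

The standing assumptions are that $f,h_1,\dots,h_m:\mathbb R^n\to\mathbb R$ are convex (hence continuous), that $X\subset\mathbb R^n$ is compact and convex, and that a feasible point exists. We write $f^*$ for the optimal value and $X^*$ for the solution set. Every method below starts at a point $x^0\in X$. No constraint qualification is imposed.

Building on the feedback method of [6], Ermoliev, Kryazhimskii and Ruszczyński [4] proposed to merge the constraints (1.2) into one, weighting each by its current violation, and to step towards a solution of the relaxed problem. Their main theorem [4, Theorem 5.1; Theorem 3.2 for linear equations] says that all accumulation points are optimal if the stepsizes lie in $[0,1]$, tend to zero and have a divergent sum. Regularized and infinite-dimensional versions followed in [3, 7].

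The simplest earlier proof known to us is the one in [4]. It derives one recursion for the constraint violation and another for the objective. Both are passed to a lemma on four numerical sequences [4, Lemma 3.1], whose proof uses two arguments by contradiction and interlaced subsequences. One could quote a standard result on linear recursive inequalities instead (see, e.g., [8]), but this keeps both recursions and moves the limit argument into the citation.

Two observations make this apparatus unnecessary. First, the function $\max(f-f^*,0)$ vanishes at the solution of every subproblem. It can therefore be added to the constraints in the analysis, and the objective needs no separate treatment. Second, the coefficient $(1-\tau)^2$ in the one-step estimate should not be linearized. Left intact, it makes the estimate a weighted mean, which is at most the larger of the two averaged terms:

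$$(1-\tau)\cdot(1-\tau)V+\tau\cdot\tau K\le\max\{(1-\tau)V,\ \tau K\}. \tag{1.4}$$

In a recursion of this form the errors of different steps do not add up, so it can be iterated directly.

Several ingredients are not ours. The quadratic one-step estimate is taken from [4] and is essentially the computation in Blackwell's approachability theorem [2]; see [1] for recent optimization methods based on approachability. The objective is also written as a constraint at the end of [4, Section 5], there in order to define another algorithm that requires $f^*$ to be known. Bounding a mean by a maximum is a familiar way to prove boundedness of averaged fixed point iterations such as those in [8]. Our contribution is to combine these steps so that (1.4) gives convergence itself.

Section 2 contains the complete proof of the main theorem. The other sections are supplements. Section 3 treats the subgradient variant, and section 4 treats the linearized variants for continuously differentiable data. In section 5 we read off rates for the basic method. The continuous time and dual results of [4], and its remaining rate estimates, are not considered.

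## 2 The basic procedure

Let $|\cdot|$ be the Euclidean norm and $a^+$ the componentwise positive part of a vector $a$. Inequalities between vectors are componentwise. Put $h=(h_1,\dots,h_m)$ and $K=\max_{x\in X}|h(x)|^2$. The method of [4] is

$$x^{k+1}=(1-\tau_k)x^k+\tau_ku^k,\quad k=0,1,2,\dots, \tag{2.1}$$

where $\tau_k\in[0,1]$ and

$$u^k\in\arg\min_{u\in X_k}f(u), \tag{2.2}$$

$$X_k=\{u\in X:\ \langle h^+(x^k),h(u)\rangle\le0\}. \tag{2.3}$$

The set $X_k$ is compact and contains $X^*$, so $u^k$ exists and $f(u^k)\le f^*$. Since $X$ is convex, all iterates stay in $X$.

**Theorem 2.1** ([4, Theorem 5.1]). *Let $x^0\in X$, $\tau_k\in[0,1]$, $\tau_k\to0$ and $\sum_k\tau_k=\infty$. Then all accumulation points of the sequence (2.1)-(2.3) belong to $X^*$.*

**Proof.** Define

$$h_0=(f-f^*)^+,\qquad H=(h_0,h_1,\dots,h_m),\qquad V(x)=|H^+(x)|^2.$$

The function $V$ is continuous, and its zeros in the closed set $X$ form $X^*$. It is therefore enough to show that $V_k=V(x^k)$ tends to zero.

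Since $h_0(u^k)=0$ and $u^k\in X_k$, we have $\langle H^+(x^k),H(u^k)\rangle\le0$ and $|H(u^k)|^2\le K$. The components of $H$ are convex, so

$$H(x^{k+1})\le(1-\tau_k)H^+(x^k)+\tau_kH(u^k).$$

Now $a\le b$ implies $|a^+|\le|b|$. Expanding the squared norm of the right side and using (1.4), we get

$$V_{k+1}\le(1-\tau_k)^2V_k+\tau_k^2K\le\max\{(1-\tau_k)V_k,\ \tau_kK\}. \tag{2.4}$$

Given $\epsilon>0$, choose $N$ such that $\tau_kK\le\epsilon$ for $k\ge N$. Iterating (2.4) gives

$$V_k\le\max\Big\{V_N\prod_{i=N}^{k-1}(1-\tau_i),\ \epsilon\Big\},\quad k\ge N. \tag{2.5}$$

The product is at most $\exp(-\sum_{i=N}^{k-1}\tau_i)$, which tends to zero. Hence $V_k\le\epsilon$ for all large $k$. □

Linear equations $Ax=b$ are covered by taking $h(x)=(Ax-b,\ b-Ax)$. Then $\langle h^+(x),h(u)\rangle=\langle Ax-b,Au-b\rangle$, and Theorem 2.1 becomes [4, Theorem 3.2].

The optimality of $u^k$ was used only for the component $h_0$. Running the same computation with $h$ in place of $H$ shows that, for any $u^k\in X_k$ and any $\tau_k\in[0,1]$,

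$$|h^+(x^{k+1})|^2\le\max\{(1-\tau_k)|h^+(x^k)|^2,\ \tau_kK\}. \tag{2.6}$$

## 3 The subgradient variant

Let us replace the minimization (2.2) by one projected step,

$$u^k=\Pi_k(x^k-\lambda_kg^k),\qquad g^k\in\partial f(x^k), \tag{3.1}$$

where $\Pi_k$ is the Euclidean projection onto the closed convex set $X_k$. The following result is the first assertion of [4, Theorem 5.4] and includes [4, Theorem 4.1].

**Theorem 3.1.** *Let $x^0$ and $\{\tau_k\}$ be as in Theorem 2.1, and let $\lambda_k\ge0$, $\lambda_k\to0$ and $\sum_k\tau_k\lambda_k=\infty$. Then all accumulation points of the sequence (2.1), (3.1) belong to $X^*$.*

**Proof.** Iterating (2.6) as in (2.5) gives $h^+(x^k)\to0$. Put $d_k=\operatorname{dist}(x^k,X^*)^2$ and let $x^*$ be the point of $X^*$ nearest to $x^k$. The subgradients of $f$ are bounded on $X$, say $|g^k|^2\le C$. Since $|\cdot|^2$ is convex, and $\Pi_k$ is nonexpansive and fixes $x^*$,

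$$d_{k+1}\le(1-\tau_k)d_k+\tau_k|x^k-\lambda_kg^k-x^*|^2\le d_k-\tau_k\lambda_k\big(2(f(x^k)-f^*)-C\lambda_k\big). \tag{3.2}$$

Fix $\epsilon>0$. By compactness there is $\eta>0$ such that $V(x)\ge2\eta^2$ whenever $x\in X$ and $\operatorname{dist}(x,X^*)^2\ge\epsilon$. Choose $N$ such that for $k\ge N$

$$|h^+(x^k)|\le\eta,\qquad C\lambda_k\le\eta,\qquad d_{k+1}\le d_k+\epsilon.$$

The last condition can be met by (3.2), because $f$ is bounded on $X$ and $\lambda_k\to0$.

Let $k\ge N$. If $d_k<\epsilon$, then $d_{k+1}\le2\epsilon$. Otherwise $h_0(x^k)^2=V_k-|h^+(x^k)|^2\ge\eta^2$, so $f(x^k)-f^*\ge\eta$, and (3.2) gives $d_{k+1}\le d_k-\eta\tau_k\lambda_k$. By induction,

$$d_k\le\max\Big\{d_N-\eta\sum_{i=N}^{k-1}\tau_i\lambda_i,\ 2\epsilon\Big\},\quad k\ge N.$$

Thus $d_k\le2\epsilon$ for all large $k$, and $d_k\to0$. □

## 4 The linearized variants

When $h$ is continuously differentiable, with Jacobian $\nabla h$, the set $X_k$ may be replaced by

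$$Y_k=\{u\in X:\ \langle h^+(x^k),l^k(u)\rangle\le0\},\qquad l^k(u)=h(x^k)+\nabla h(x^k)(u-x^k). \tag{4.1}$$

This set is compact and convex. It contains $X^*$ because $l^k\le h$. The three cases below correspond to Theorem 5.3, Theorem 6.1 and the second assertion of Theorem 5.4 in [4].

**Theorem 4.1.** *Let $h$ be continuously differentiable, and let $x^0$ and $\{\tau_k\}$ be as in Theorem 2.1. Suppose that one of the following rules is used at all iterations:*

*(i) $u^k$ minimizes $f$ over $Y_k$;*

*(ii) $f$ is continuously differentiable and $u^k$ minimizes $\langle\nabla f(x^k),\cdot\rangle$ over $Y_k$;*

*(iii) $u^k$ is the projection of $x^k-\lambda_kg^k$ onto $Y_k$, with $g^k\in\partial f(x^k)$ and $\{\lambda_k\}$ as in Theorem 3.1.*

*Then all accumulation points of the sequence (2.1) belong to $X^*$.*

**Proof.** Consider (i) and (ii) first. The vectors $a^k=(0,l^k(u^k))$ are bounded and satisfy $\langle H^+(x^k),a^k\rangle\le0$. We claim that there are vectors $e^k\ge0$ with $e^k\to0$ and

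$$H(x^{k+1})\le(1-\tau_k)H^+(x^k)+\tau_k(a^k+e^k). \tag{4.2}$$

For $h_1,\dots,h_m$ this follows from the first order expansion at $x^k$, since $\nabla h$ is uniformly continuous on $X$ and $|x^{k+1}-x^k|\le\tau_k\operatorname{diam}X\to0$. For $h_0$ in case (i) it holds with $e_0^k=0$, by convexity and $h_0(u^k)=0$. In case (ii), any $x^*\in X^*$ gives

$$\langle\nabla f(x^k),u^k-x^k\rangle\le\langle\nabla f(x^k),x^*-x^k\rangle\le f^*-f(x^k).$$

The expansion of $f$ then yields $f(x^{k+1})-f^*\le(1-\tau_k)(f(x^k)-f^*)+\tau_ke_0^k$ with $0\le e_0^k\to0$. Taking positive parts completes the proof of (4.2).

Treating (4.2) as in the derivation of (2.4), we find

$$V_{k+1}\le(1-\tau_k)^2V_k+\tau_k\gamma_k\le\max\{(1-\tau_k)V_k,\ \gamma_k\},$$

where $\gamma_k=2|H^+(x^k)|\,|e^k|+\tau_k|a^k+e^k|^2\to0$. Hence (2.5) holds for every $\epsilon>0$ with a suitable $N$, and $V_k\to0$.

In case (iii) the same argument without the component $h_0$ gives $h^+(x^k)\to0$. The rest of the proof of Theorem 3.1 applies, since it uses only that the projection is onto a closed convex subset of $X$ containing $X^*$. □

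## 5 Rate estimates and complexity

Let us return to the basic procedure. Unfolding (2.1) expresses $x^k$ as a convex combination of $x^0,u^0,\dots,u^{k-1}$. The largest of its $k+1$ coefficients, denoted by $w_k$, satisfies

$$w_0=1,\qquad w_{k+1}=\max\{(1-\tau_k)w_k,\ \tau_k\}. \tag{5.1}$$

This has the same form as (2.6), which explains the proof of Theorem 2.1: the error is controlled by the largest weight given to any one term of the average. A bound in terms of the largest weight also appears, by a different argument, in Harks's analysis of the Frank-Wolfe method for variational inequalities on polytopes [5].

**Theorem 5.1.** *For $x^0\in X$ and arbitrary $\tau_k\in[0,1]$, the sequence (2.1)-(2.3) satisfies $|h^+(x^k)|^2\le Kw_k$ for all $k\ge0$. If $\tau_k=1/(k+1)$, then*

$$f(x^k)\le f^*,\qquad|h^+(x^k)|^2\le\frac Kk,\qquad k\ge1. \tag{5.2}$$

**Proof.** The first assertion follows from (2.6) and (5.1) by induction. For $\tau_k=1/(k+1)$ and $k\ge1$, the point $x^k$ is the arithmetic mean of $u^0,\dots,u^{k-1}$. Thus $w_k=1/k$, and $f(x^k)\le f^*$ by convexity. □

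The rate in (5.2) is Blackwell's [2], and its constant cannot be lowered. Take $f=0$, $h(x)=x$, $X=\{x\ge0:\sum_jx_j\le1\}$ and $x^0=0$, so that $K=1$. For $k<n$ the $(k+1)$-st unit vector is an admissible choice of $u^k$. With these choices $|h^+(x^k)|^2=1/k$ for $1\le k\le n$.

The line search rule of [4, Theorems 5.2 and 7.5] is handled in the same way.

**Theorem 5.2.** *Let $x^0\in X$ and $f(x^0)\le f^*$. In (2.1)-(2.3), let $\tau_k$ minimize $|h^+((1-\tau)x^k+\tau u^k)|^2$ over $\tau\in[0,1]$. Then*

$$f(x^k)\le f^*,\qquad|h^+(x^k)|^2\le\frac K{k+1},\qquad k\ge0.$$

*In particular, all accumulation points belong to $X^*$.*

**Proof.** The first inequality follows from $f(u^k)\le f^*$ and convexity. The second holds for $k=0$. The chosen step does at least as well as $\tau=1/(k+2)$, so (2.6) gives

$$|h^+(x^{k+1})|^2\le\max\Big\{\frac{k+1}{k+2}\,|h^+(x^k)|^2,\ \frac K{k+2}\Big\},$$

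which is the induction step. □

The corresponding bound in [4, Theorem 7.5] is $2K/(k+1)$.

For linear equations we have $|h^+(x)|=|Ax-b|$ and

$$Ax^{k+1}-b=(1-\tau_k)(Ax^k-b)+\tau_k(Au^k-b).$$

Squaring this identity shows that (2.6) and both theorems of this section hold with $K$ replaced by $K_A=\max_{x\in X}|Ax-b|^2$. With $\tau_k=1/(k+1)$, therefore, $f(x^k)\le f^*$ and $|Ax^k-b|^2\le\epsilon$ as soon as $k\ge\max(1,K_A/\epsilon)$. This recovers the $O(K_A/\epsilon)$ iteration count on which the linear programming complexity estimate of [4] rests.

## References

[1] A. AmaniHamedani and N. Walton, "Optimization subject to approachability", arXiv:2612.28776, 2026.

[2] D. Blackwell, "An analog of the minimax theorem for vector payoffs", *Pacific Journal of Mathematics* 6 (1956) 1-8.

[3] M. Davidson, "Proximal point mappings and constraint aggregation principle", working paper WP-96-102, IIASA, Laxenburg, 1996.

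[4] Yu.M. Ermoliev, A.V. Kryazhimskii and A. Ruszczyński, "Constraint aggregation principle in convex optimization", working paper WP-95-015, IIASA, Laxenburg, 1995. Journal version: *Mathematical Programming* 76 (1997) 353-372. All numbering and comparisons above refer to the working paper.

[5] T. Harks, "Last-iterate convergence of Frank-Wolfe for nonlinear variational inequalities on polytopes", arXiv:2610.17127, 2026.

[6] A.V. Kryazhimskii, "Convex optimization via feedbacks", working paper WP-94-109, IIASA, Laxenburg, 1994.

[7] A.V. Kryazhimskii and A. Ruszczyński, "Constraint aggregation in infinite-dimensional spaces and applications", *Mathematics of Operations Research* 26 (2001) 769-795.

[8] H.-K. Xu, "Iterative algorithms for nonlinear operators", *Journal of the London Mathematical Society* 66 (2002) 240-256.
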